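# Troubleshooting of independent modules: a polylogarithmic approximation and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the troubleshooting of a device in which many faults may be present at once. The device consists of $k$ independent modules with at most $d\ge2$ states each. An action may address any number of modules and may fail. A question concerns the initial state of one module and may be arbitrarily noisy. Costs are fixed, and outcomes are conditionally independent given the states.

Although the device has up to $d^k$ states, a greedy rule that selects each step in polynomial time comes within a factor $O((1+\log k)\log d)$ of the optimal expected cost of repair. The factor does not depend on the noise, the probabilities or the costs. For $n$ faults it is $O(\log n)$, both under the single fault assumption and for independent faults. In the latter case this order is optimal unless P = NP. If a question may depend on two independent faults, no polynomial method achieves a polylogarithmic factor unless NP has randomized quasi-polynomial algorithms.

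## 1 Introduction

A troubleshooter repairs a device by performing *actions*, which may remove *faults*, and by asking *questions*, which give information about them. Vomlelová and Vomlel [15] proved that minimizing the expected cost is NP-hard, both for a single fault and for independent faults. They also observed that polynomial methods work well on single fault models of printers. Methods of this kind [5, 13, 15] come with no guarantee once questions are present.

We give a polynomial method with a guarantee. It covers both setups of [15] and a common generalization of them. We begin with an example.

### 1.1 Poor print example

Consider a printer with the three modules of Table 1. The states of one module exclude each other, but different modules fail independently, so that several faults may have to be removed.

| Module | States and their probabilities |
|---|---|
| Toner | sound 0.6, badly distributed 0.25, defective 0.15 |
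| Drum | sound 0.8, dirty 0.2 |
| Dataflow | sound 0.7, corrupted 0.2, wrongly configured 0.1 |

Table 1: Modules in the poor print example

The action `Install a maintenance kit` addresses both the toner and the drum, and it may fail on either. The question `Did the pages show repeating marks?` is an unreliable test of the drum. If the print is still poor after an action, we do not know whether the action failed or another fault remains. With a hundred modules we could not even list the possible combinations of faults.

### 1.2 Task specification

Module $i\in\{1,\dots,k\}$ has a hidden state $F_i$ with at most $d$ values, where $d\ge2$. The states $F_1,\dots,F_k$ are independent and have known distributions. Some values are *faults* and the others are harmless. Different modules have disjoint sets of values.

Each *step* $s$ has a cost $c_s>0$. For every module $i$ it has a *report* $O_{s,i}$ with finitely many values and a *repair indicator* $Y_{s,i}\in\{0,1\}$. Given the states, all pairs $(O_{s,i},Y_{s,i})$ are mutually independent. The distribution of the pair $(O_{s,i},Y_{s,i})$ depends only on $F_i$ and is given by a table. All input numbers are rational.

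Module $i$ is *broken* if $F_i$ is a fault and no step performed so far has $Y_{s,i}=1$. The device *works* if no module is broken. After step $s$ we learn $O_{s,1},\dots,O_{s,k}$ and whether the device works. No step is performed twice. We assume that performing all steps surely repairs the device.

An ordinary action has constant reports. An ordinary question repairs nothing and has one non-constant report. Giving up at a constant penalty is a step, *call service*, with all $Y_{s,i}=1$. The model also allows a test that reports separately on many modules, and an action that reports where it succeeded. As in [15], the outcome of a step does not depend on the order of the steps. Thus a report describes the original state of a module, regardless of earlier repairs.

**Definition 1** A *strategy* selects the next step from the observations made so far, until the device works. Let $T$ be the total cost it pays. Its *expected cost of repair* is
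$$ECR=E[\,T\mid\text{the device initially does not work}\,].$$
The minimum over all strategies is $ECR^\star$. A *polynomial method* computes the next step from the model and the observations in polynomial time. It has *ratio* $\rho$ if its ECR is always at most $\rho\cdot ECR^\star$.

While the device does not work, the next step of a strategy is a function of the reports. We extend this function arbitrarily to all sequences of reports, so that it always lists all steps without repetition.

**Definition 2** The *$B$-prefix* of a strategy is the longest initial part of this list with total cost at most $B$.

The $B$-prefix depends on the reports only. We have $T\le B$ exactly when its steps leave no module broken.

### 1.3 Setups and results

The *single fault assumption* with $n$ faults is the case $k=1$, $d=n$. Here a question may depend on the fault in any way. The case $k=n$, $d=2$ is that of $n$ *independent faults* with one fault per question.

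If there are no questions and each fault has its own action, both setups are solved by sorting [8, 14]. Both become NP-hard when an action may solve three faults [15]. For a single fault without questions, the updated $p/c$ rule (success probability over cost) has ratio 4, and a smaller constant is NP-hard to achieve [3, 9, 11]. Lín [11] also states a logarithmic lower bound for a single fault with questions. We do not use that bound.

For questions, the closest result is that of Navidi, Kambadur and Nagarajan [12]. They assume noiseless outcomes and an explicit list of scenarios, and their ratio is logarithmic in the length of the list. For $n$ independent faults this gives exponential time and a ratio linear in $n$. The extension to noise by Jia et al. [7] has ratios that depend on the number of noisy table entries, or require a sparsity condition. Chawla et al. [1] obtain a constant ratio for a related noisy search problem, under a separation condition and in time exponential in the number of hidden states. Im, Nagarajan and van der Zwaan [6] allow exponentially many scenarios but need independent outcomes of different steps. Our outcomes depend on each other through the hidden states.

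Table 2 lists our results. The main one is Theorem 3, which gives all three upper bounds by a single rule.

| Setup | Ratio achieved | Ratio not achievable |
|---|---|---|
| $k$ independent modules, as in Section 1.2 | $O((1+\log k)\log d)$ | $(1-\varepsilon)\ln k$ |
| Single fault, arbitrary questions | $O(\log n)$ | |
| Independent faults, one fault per question | $O(\log n)$ | $(1-\varepsilon)\ln n$ |
| Independent faults, two faults per question | | $2^{\log^{1-\varepsilon}n}$ |

Table 2: Ratios of polynomial methods. The logarithmic lower bounds assume P ≠ NP. The last assumes that NP has no randomized quasi-polynomial algorithms.

Two ingredients are borrowed. Scoring a test by the pairs of hypotheses it separates is used, for example, in [4]. Combining information with coverage in one score, and analyzing it through tail probabilities of the cost, follows [6, 12]. The new ingredients are a weighting of the modules with its potential function (Section 3), and a lemma showing that these weights always reveal an efficient step (Section 4.2). We first prove the lower bounds.

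## 2 Complexity of approximation

### 2.1 One fault per question

**Theorem 1** *Let $\varepsilon>0$. Unless P = NP, no polynomial method has ratio $(1-\varepsilon)\ln n$ for $n$ independent faults, even without questions.*

*Proof.* Take a set cover instance on $n$ elements. Each element becomes a fault present with probability 1. Each set becomes an action of cost 1 that surely repairs its elements. Calling service costs $n$. Then $ECR^\star$ is the size of a smallest cover, and running any strategy yields a cover of size at most its ECR. It is NP-hard to approximate set cover within $(1-\varepsilon)\ln n$ [2]. □

### 2.2 Two faults per question

In this subsection only, we leave the model of Section 1.2 and allow one answer to depend on two faults. We reduce from the following problem.

> **Min-Rep:** Given a set $V$ and disjoint nonempty families $C_1,\dots,C_J$ of two-element subsets of $V$, called pairs, find the least size $opt$ of a set $X\subseteq V$ that contains a pair from every family. For every $\varepsilon>0$, estimating $opt$ within a factor $2^{\log^{1-\varepsilon}N}$, where $N$ is the size of the instance, is NP-hard under quasi-polynomial reductions [10].

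#### 2.2.1 Reduction

Let $N$ be the least power of two that exceeds $|V|$, the number of pairs, and a sufficiently large constant. Put
$$h=50\log_2N,\qquad n_y=2N^2,\qquad n_z=h\,2^{18h},\qquad n_x=hNn_z .$$
These numbers are polynomial in $N$. We create independent faults of three kinds:

- Each family has $n_y$ *main faults*, each present with probability $1/n_y$.
- Each pair has $n_z$ *gates*, each **absent** with probability $2^{-18h}$.
- Each element of $V$ has $n_x$ *keys*, each **absent** with probability $10h/n_x$.

Every fault has its own perfect action. Repairing a main fault costs $1/N$. The repairs of gates and keys have equal costs that sum to 1. Calling service costs $N$. There are three kinds of binary questions:

- **(a)** For each key, we may ask whether it is present. The cost is $1/n_x$.
- **(b)** There is a question for each gate of a pair and each key of either element of that pair. If the key is present, the answer is 1. Otherwise it is 0 for an absent gate and a fair coin for a present gate. The cost is $1/n_x$.
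- **(c)** For each main fault of $C_j$ and each gate of a pair in $C_j$, we may ask whether at least one of the two is present. The cost is $1/(hNn_y)$.

Each question is a noisy-OR of at most two faults. Call an element of $V$ *typical* if it has between $9h$ and $11h$ absent keys. By the Chernoff bound, some element is atypical with probability at most $2Ne^{-h/30}\le1/N$.

**Lemma 1** $ECR^\star\le30\cdot opt$.

*Proof.* Take an optimal $X$ and choose a pair inside $X$ from every family. Ask (a) for all keys of $X$, at cost $opt$. If an element of $X$ is atypical, call service. This adds at most 1 in expectation.

Otherwise, ask (b) for every gate of a chosen pair and every absent key of its two elements. This costs at most $22hNn_z/n_x=22$. A gate *passes* if all its answers are 0. An absent gate passes, and a present gate passes with probability at most $2^{-18h}$. So on average at most $2h$ gates of a pair pass. Ask all questions (c) that involve a passing gate, at expected cost at most 2.

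Now repair every main fault for which no answer 0 was seen, and then all gates and keys. This repairs the device. The present main faults cost at most 1 in expectation, and the gates and keys cost 1. An absent main fault is repaired only if a chosen pair has no absent gate, which adds at most $Ne^{-h}n_y\le1$.

Hence $E[T]\le opt+28\le15\cdot opt$, since $opt\ge2$. The device initially fails with probability at least $1/2$, and the claim follows. □

**Lemma 2** $ECR^\star\ge0.006\cdot opt$.

*Proof.* Consider the $B$-prefix of any strategy, with $B=opt/50$. It does not call service. An element becomes *open* once $4h$ of its absent keys have appeared in questions. A pair is open when both its elements are.

*Few elements become open.* At most $Bn_x$ keys appear in the prefix. At its first appearance, a key is absent with probability $10h/n_x$, independently of the past. So the expected number of open elements is at most $10hB/(4h)=opt/20$. The probability that at least $opt$ elements become open is at most $0.05$.

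*Absent gates are hard to find.* Call the run *lucky* if a question (c) involves an absent gate whose pair is not yet open. In that case the first question (c) on that gate has the same property.

Condition on all keys and main faults, with all elements typical. Each question involves at most one gate, so the likelihood of the answers factorizes over the gates. Consider the first question (c) on a gate whose pair is not open. Earlier answers depend on this gate only through at most $4h+11h$ questions (b) with absent keys. The odds that the gate is absent are therefore at most
$$2^{15h}\cdot\frac{2^{-18h}}{1-2^{-18h}}\le2^{1-3h}.$$
The prefix has at most $hN^2n_y$ questions (c). Thus the run is lucky with probability at most $1/N+hN^2n_y2^{1-3h}\le0.02$.

*Some family stays hidden.* Call a family *hidden* if every question (c) of the prefix about its main faults involves a present gate. If fewer than $opt$ elements are open, some family has no open pair. If the run is also not lucky, this family is hidden.

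Condition on the keys, the gates and the answers in the prefix. These determine the hidden families and the actions performed. If there is a hidden family, the main faults of the first one keep their prior distribution, because the likelihood does not depend on them. The prefix repairs at most $BN\le n_y/2$ of them. So it repairs the device with conditional probability at most $(1-1/n_y)^{n_y/2}<0.61$.

Altogether $p(T\le B)\le0.05+0.02+0.61<0.7$. Hence $ECR\ge E[T]\ge0.3B$. □

**Theorem 2** *Let $\varepsilon>0$. Consider $n$ independent faults, each with its own perfect action, a service call, and questions that are noisy-ORs of at most two faults. No polynomial method has ratio $2^{\log^{1-\varepsilon}n}$, unless NP has bounded-error randomized algorithms running in quasi-polynomial time.*

*Proof.* Suppose a method has ratio $\rho$. By Lemmas 1 and 2, its ECR on our model lies between $0.006\cdot opt$ and $30\rho\cdot opt$. The cost of a run is bounded by a polynomial in $N$. So polynomially many simulated runs estimate the ECR within a factor 2 with high probability, and hence $opt$ within $O(\rho)$. Since $n=N^{O(1)}$, the stated ratio would estimate $opt$ within $2^{\log^{1-\varepsilon/2}N}$ for large $N$. □

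## 3 Heuristic function

We return to the model of Section 1.2. The estimate $\underline{ECR}$ of [15] is linear in the probabilities of the faults, so on average a question does not change it. We construct a function that falls both when modules are repaired and when we learn about them, and whose whole range is only $O(1+\log k)$.

### 3.1 Probability updating

The *evidence* $\mathbf e$ consists of the set $S$ of performed steps, their reports, and the fact that the device still does not work. We consider only evidence of positive probability. Define
$$m_i(f)=p(F_i=f\mid\mathbf e),\qquad u_i(f)=p(F_i=f,\ i\text{ is broken}\mid\mathbf e),\qquad U_i=\sum_fu_i(f).$$
Then $\sum_iU_i\ge1$. A module with $U_i=0$ keeps this property, and we omit such modules from all sums. For the others put $\nu_i=u_i/U_i$.

For a state $f$ of module $i$, define two distributions on the values of $O_{s,i}$ and an extra symbol $\ast$, which stands for a repair:
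$$\begin{aligned}
K_{s,f}(o)&=p(O_{s,i}=o,\ Y_{s,i}=0\mid f),&K_{s,f}(\ast)&=p(Y_{s,i}=1\mid f),\\
L_{s,f}(o)&=p(O_{s,i}=o\mid f),&L_{s,f}(\ast)&=0 .
\end{aligned}$$

Let $P$ denote probability conditioned on the reports in $\mathbf e$ alone. Under $P$ the modules are independent. Put $\pi_i(f)=P(F_i=f)$ and $v_i(f)=P(F_i=f,\ i\text{ is broken})$. Up to a common normalizing constant, these equal
$$p(f)\prod_{s\in S}L_{s,f}(o_{s,i})\qquad\text{and}\qquad\mathbf 1[f\text{ is a fault}]\;p(f)\prod_{s\in S}K_{s,f}(o_{s,i}).$$
Let $b_i=\sum_fv_i(f)$, $R=1-\prod_j(1-b_j)$ and $R_i=1-\prod_{j\ne i}(1-b_j)$. Then
$$u_i=\frac{v_i}{R},\qquad m_i=\frac{v_i+R_i(\pi_i-v_i)}{R}\ \ge\ \frac{R_i}{R}\,\pi_i. \tag{1}$$
So $u_i$ and $m_i$ are computable in polynomial time.

### 3.2 Gains and weights

We use the squared Hellinger distance
$$H^2(A,A')=1-\sum_o\sqrt{A(o)A'(o)}=\tfrac12\sum_o\Big(\sqrt{A(o)}-\sqrt{A'(o)}\Big)^2 .$$
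It is convex in each argument, and $H$ is a metric.

**Definition 3** The *gain* of a step $s\notin S$ for module $i$ is
$$\gamma_{s,i}=\sum_{g,f}\nu_i(g)\,m_i(f)\,H^2(K_{s,g},L_{s,f}).$$

For a question, the gain measures how well it separates an unrepaired fault from a random state of the module. For an ordinary action it lies between $r/2$ and $r$, where $r$ is the probability of repairing the module given that it is broken.

Put $t=1/\lceil\log_2d\rceil$. For a nonnegative vector $x$ indexed by the states of a module, let
$$\|x\|=\Big(\sum_fx(f)^{1/(1+t)}\Big)^{1+t}.$$
This function is monotone and homogeneous. By the reverse Minkowski inequality it is superadditive: $\|x\|+\|y\|\le\|x+y\|$. Moreover
$$\sum_fx(f)\le\|x\|\le d^{\,t}\sum_fx(f)\le2\sum_fx(f).$$
Writing $\alpha_i=\|u_i\|$ and $\beta_i=\|m_i\|$, we get $U_i\le\alpha_i\le2U_i$ and $\alpha_i\le\beta_i\le2$.

For $\lambda>0$ put
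$$z_i=\lambda\sqrt{\beta_i/\alpha_i},\qquad w_i=\frac{2\alpha_iz_i}{1+z_i}. \tag{2}$$
The sum $\sum_iw_i$ is continuous and strictly increasing in $\lambda$, and it tends to 0 as $\lambda\to0$. At $\lambda=1$ it is at least $\sum_i\alpha_i\ge1$. So it equals 1 at a unique point $\lambda(\mathbf e)\in(0,1]$.

**Definition 4** The *weights* of the modules are the numbers $w_i$ at $\lambda=\lambda(\mathbf e)$. The *potential* is
$$\Phi(\mathbf e)=\min_{\lambda>0}\Big\{\sum_i\alpha_i\ln\Big(1+\lambda\sqrt{\beta_i/\alpha_i}\Big)+\tfrac12\ln\frac1\lambda\Big\}.$$
Once the device works, we set $\Phi=0$.

Up to constant factors, $w_i$ is $\min\{U_i,\lambda\sqrt{U_i}\}$. Thus a module that is unlikely to be broken gets more weight per unit of probability.

**Lemma 3 (Basic properties)** *We have $\sum_iw_i=1$ and $w_i\le4U_i$. The minimum defining $\Phi(\mathbf e)$ is attained at $\lambda(\mathbf e)$, and*
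$$0\le\Phi(\mathbf e)\le\Lambda:=2+\tfrac12\ln k .$$

*Proof.* The weights sum to 1 by definition, and $w_i\le2\alpha_i\le4U_i$. The derivative of the minimized expression with respect to $\ln\lambda$ is $\frac12(\sum_iw_i-1)$, which identifies the minimizer. As $\lambda(\mathbf e)\le1$, we have $\Phi\ge0$. Substituting $\lambda=1/k$ and using $\ln(1+z)\le z$ gives $\Phi\le\frac1k\sum_i\sqrt{\alpha_i\beta_i}+\frac12\ln k\le\Lambda$. □

### 3.3 Decrease of the potential

Fix $s\notin S$. For a value $o$ of $O_{s,i}$, let $u_iK(o)$ be the vector $g\mapsto u_i(g)K_{s,g}(o)$. Similarly, let $m_iL(o)$ be the vector $f\mapsto m_i(f)L_{s,f}(o)$.

**Lemma 4**
$$\sum_o\sqrt{\|u_iK(o)\|\,\|m_iL(o)\|}\ \le\ \sqrt{\alpha_i\beta_i}\,\Big(1-\frac t4\gamma_{s,i}\Big).$$

*Proof.* The vectors
$$\tilde u(g)=(u_i(g)/\alpha_i)^{1/(1+t)},\qquad\tilde m(f)=(m_i(f)/\beta_i)^{1/(1+t)}$$
are probability distributions. Their bases are at most 1, so $\tilde u\ge u_i/\alpha_i\ge\nu_i/2$ and $\tilde m\ge m_i/\beta_i\ge m_i/2$.

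Draw $g$ from $\tilde u$ and $f$ from $\tilde m$, and put $X_o=K_{s,g}(o)$ and $X'_o=L_{s,f}(o)$. Apply Hölder's inequality to the product
$$X_o^{1/(1+t)}=X_o^{(1-t)/(1+t)}\cdot\big(\sqrt{X_o}\big)^{2t/(1+t)}.$$
This gives
$$\frac{\|u_iK(o)\|}{\alpha_i}=\Big(E\,X_o^{1/(1+t)}\Big)^{1+t}\le(E\,X_o)^{1-t}\big(E\sqrt{X_o}\big)^{2t}.$$
The same bound holds for $\|m_iL(o)\|/\beta_i$ with $X'_o$. By the inequality between weighted geometric and arithmetic means,
$$\sqrt{\frac{\|u_iK(o)\|\,\|m_iL(o)\|}{\alpha_i\beta_i}}\le(1-t)\sqrt{E\,X_o\cdot E\,X'_o}+t\,E\sqrt{X_o}\cdot E\sqrt{X'_o}.$$
Now sum over $o$. By the Cauchy–Schwarz inequality, $\sum_o\sqrt{E\,X_o\cdot E\,X'_o}\le1$. Finally,
$$\sum_oE\sqrt{X_o}\cdot E\sqrt{X'_o}=1-\sum_{g,f}\tilde u(g)\tilde m(f)H^2(K_{s,g},L_{s,f})\le1-\frac{\gamma_{s,i}}4 .\qquad\square$$

**Lemma 5** *Let $\Delta(\mathbf e,s)$ be the expected decrease of $\Phi$ when step $s$ is performed at evidence $\mathbf e$. Then*
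$$\Delta(\mathbf e,s)\ge\frac t8\sum_iw_i\gamma_{s,i}.$$

*Proof.* Let $\lambda=\lambda(\mathbf e)$ and let $z_i$ be as in (2). Put $a_i=\ln(1+z_i)-z_i/(1+z_i)\ge0$. Concavity gives $\ln(1+z)\le a_i+z/(1+z_i)$ for all $z\ge0$. Hence
$$x\ln\Big(1+\lambda\sqrt{y/x}\Big)\le a_ix+\frac{\lambda\sqrt{xy}}{1+z_i}, \tag{3}$$
with equality at $(x,y)=(\alpha_i,\beta_i)$. For $x=0$ we read the left side as 0.

Let $\mathbf o$ range over the vectors of all $k$ reports of $s$. Let $r^{\mathbf o}$ be the probability, given $\mathbf e$, that $s$ reports $\mathbf o$ and the device still does not work. Let $u_i^{\mathbf o}$ and $m_i^{\mathbf o}$ be the updated vectors $u_i$ and $m_i$ multiplied by $r^{\mathbf o}$. They are zero if $r^{\mathbf o}=0$.

Use the old $\lambda$ in the definition of the new potential. By homogeneity and (3), the expected new potential is at most
$$\sum_i\Big(a_i\sum_{\mathbf o}\|u_i^{\mathbf o}\|+\frac{\lambda}{1+z_i}\sum_{\mathbf o}\sqrt{\|u_i^{\mathbf o}\|\,\|m_i^{\mathbf o}\|}\Big)+\tfrac12\ln\frac1\lambda. \tag{4}$$
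Here we also used $\sum_{\mathbf o}r^{\mathbf o}\le1$ and $\lambda\le1$.

A broken module implies that the device does not work. So conditional independence gives, for every $i$ and $o$,
$$\sum_{\mathbf o:\,o_i=o}u_i^{\mathbf o}=u_iK(o),\qquad\sum_{\mathbf o:\,o_i=o}m_i^{\mathbf o}\le m_iL(o).$$
Superadditivity and monotonicity yield $\sum_{\mathbf o}\|u_i^{\mathbf o}\|\le\alpha_i$. Together with the Cauchy–Schwarz inequality within each group $\{\mathbf o:o_i=o\}$, they also yield
$$\sum_{\mathbf o}\sqrt{\|u_i^{\mathbf o}\|\,\|m_i^{\mathbf o}\|}\le\sum_o\sqrt{\|u_iK(o)\|\,\|m_iL(o)\|}.$$
Apply Lemma 4, and note that $\lambda\sqrt{\alpha_i\beta_i}/(1+z_i)=w_i/2$. By the equality case of (3), expression (4) is at most $\Phi(\mathbf e)-\frac t8\sum_iw_i\gamma_{s,i}$. □

## 4 Approximative method

### 4.1 WE method

The *Weighted Efficiency method* (WE method) repeats the procedure in Table 3 until the device works.

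> 1. Compute $u_i$ and $m_i$ by (1).
> 2. Find $\lambda(\mathbf e)$ by bisection, and compute the weights by (2).
> 3. For every $s\notin S$ compute the *efficiency* $\mathit{ef}(s)=\frac1{c_s}\sum_iw_i\gamma_{s,i}$.
> 4. Perform a step whose efficiency is at least half of the largest one.

Table 3: One step of the WE method

For a single fault, perfect actions and no questions, $\mathit{ef}$ is exactly the updated $p/c$ ratio.

The factor one half allows for rounding. The probabilities in (1) have polynomial bit length. Since $1=\sum_iw_i\le4k\lambda$, we have $\lambda(\mathbf e)\in[1/(4k),1]$. On this interval the derivative of $\sum_iw_i$ with respect to $\ln\lambda$ is $\sum_iw_i/(1+z_i)\ge2^{-\mathrm{poly}}$. So polynomially many bits suffice to compute $\lambda(\mathbf e)$, the weights and the efficiencies within one percent. Hence the WE method is polynomial.

### 4.2 Existence of an efficient step

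The WE method looks only one step ahead. An optimal strategy may combine many weak answers, and may choose its questions about one module from what it has learned about others. We show that if it is likely to finish cheaply, then some single step is efficient. We start with a standard stopping argument.

**Lemma 6** *A procedure adaptively selects distinct indices $s$ from a finite set and observes an outcome for each. Let $\Pr_A$ and $\Pr_M$ be the distributions of its transcript when the outcomes are independent with distributions $A_s$ and $M_s$, respectively. Then their total variation distance satisfies*
$$TV({\Pr}_A,{\Pr}_M)\le\frac1{20}+800\,E_M\sum_{s\text{ selected}}H^2(A_s,M_s).$$

*Proof.* Suppose first that the sum is at most $\eta<1$ on every path. We claim that
$$\sum_\tau\sqrt{{\Pr}_A(\tau){\Pr}_M(\tau)}\ge1-\eta,$$
where $\tau$ ranges over the transcripts. Indeed, if the first index contributes $\eta_1$, induction on the depth gives the lower bound $(1-\eta_1)(1-\eta+\eta_1)\ge1-\eta$. The inequality $TV\le\sqrt{2H^2}$ now gives $TV\le\sqrt{2\eta}$.

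In general, cut the procedure just before the sum would exceed $\eta=1/800$. The two cut transcripts can be coupled so that they differ with probability at most $1/20$. If they agree and no cut occurred, the full transcripts agree. Markov's inequality bounds the probability of a cut under $\Pr_M$. □

Fix an optimal strategy and let $T^\star$ be its cost. We run it from the start on the same states, reports and repair indicators as the WE method. Thus $T^\star$ may be conditioned on the evidence of the WE method.

**Lemma 7** *Let $\varepsilon_0=10^{-6}$ and $B>0$. If $p(T^\star>B\mid\mathbf e)\le1/20$, then some step $s\notin S$ has $\mathit{ef}(s)\ge\varepsilon_0/B$.*

*Proof.* Throughout the proof, "broken" refers to the steps in $S$. Let $P_i=P(\,\cdot\mid i\text{ is broken})$. This equals $p(\,\cdot\mid\mathbf e,\ i\text{ is broken})$. Let $\Pi$ be the $B$-prefix of the optimal strategy. Let $A_i$ be the event that $Y_{s,i}=1$ for some $s\in\Pi\setminus S$.

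*Step 1: the prefix repairs half of the weight.* Put $X=\sum_i(w_i/U_i)\,\mathbf 1[i\text{ is broken}]$. Given $\mathbf e$, two distinct modules $i,j$ are both broken with probability $b_ib_j/R=R\,U_iU_j$. By Lemma 3,
$$E[X^2\mid\mathbf e]\le\sum_i\frac{w_i^2}{U_i}+R\Big(\sum_iw_i\Big)^2\le5 .$$
The Cauchy–Schwarz inequality gives
$$\sum_iw_iP_i(T^\star>B)=E\big[X\,\mathbf 1[T^\star>B]\ \big|\ \mathbf e\big]\le\sqrt{5/20}=\frac12 .$$
If $i$ is broken and $T^\star\le B$, then $A_i$ occurs. Therefore
$$\sum_iw_iP_i(A_i)\ge\frac12. \tag{5}$$

*Step 2: if no step is efficient, most modules receive little gain.* Suppose that $\mathit{ef}(s)<\varepsilon_0/B$ for all $s\notin S$. Put $D_i=\sum_{s\in\Pi\setminus S}\gamma_{s,i}$ and $\delta=1/64000$. Since $\Pi$ costs at most $B$,
$$\sum_iw_iD_i\le\varepsilon_0 \tag{6}$$
for every sequence of reports, including those of probability zero. In particular,
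$$\sum_iw_iP(D_i>\delta)\le\varepsilon_0/\delta. \tag{7}$$

*Step 3: a module that receives little gain is rarely repaired.* Fix $i$. The reports of the other modules have the same distribution under $P$ and $P_i$. Under both, they are independent of all variables of module $i$. Fix their values for all steps.

Consider the procedure that follows $\Pi$, using these fixed reports and the reports in $\mathbf e$. At each step $s\notin S$ it observes an outcome for module $i$. It halts with an *alarm* if the outcome is $\ast$, or just before the sum of the gains $\gamma_{s,i}$ would exceed $\delta$. Thus the gains of the observed steps sum to at most $\delta$ on every path.

Put $M_s=\sum_fm_i(f)L_{s,f}$. By convexity,
$$\sum_g\nu_i(g)H^2(K_{s,g},M_s)\le\gamma_{s,i}.$$
The triangle inequality gives $H^2(L_{s,f},L_{s,f'})\le2H^2(K_{s,g},L_{s,f})+2H^2(K_{s,g},L_{s,f'})$. Averaging over $g$ with weights $\nu_i$, and using convexity again,
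$$\sum_fm_i(f)H^2(L_{s,f},M_s)\le\sum_{f,f'}m_i(f)m_i(f')H^2(L_{s,f},L_{s,f'})\le4\gamma_{s,i}.$$

Let $\Pr_{K,g}$, $\Pr_{L,f}$ and $\Pr_M$ describe the procedure with independent outcomes of distributions $K_{s,g}$, $L_{s,f}$ and $M_s$. The expectation in Lemma 6 is taken under $\Pr_M$, which depends on neither $g$ nor $f$. So we may average that lemma over $g$ or $f$. As $800\cdot4\delta=1/20$, we obtain
$$\sum_g\nu_i(g)\,TV({\Pr}_{K,g},{\Pr}_M)\le\frac1{10},\qquad\sum_fm_i(f)\,TV({\Pr}_{L,f},{\Pr}_M)\le\frac1{10}. \tag{8}$$

Under $P_i$, let the outcome be $\ast$ if $Y_{s,i}=1$ and $O_{s,i}$ otherwise. The transcript then has distribution $\sum_g\nu_i(g)\Pr_{K,g}$, and $A_i$ implies an alarm.

Under $P$, let the outcome be $O_{s,i}$. The transcript then has distribution $\sum_f\pi_i(f)\Pr_{L,f}$, and an alarm occurs exactly when $D_i>\delta$.

Compare both transcripts with $\Pr_M$ by (8), and average over the reports of the other modules. We get
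$$P_i(A_i)\le P(D_i>\delta)+\frac3{10}\qquad\text{if }\pi_i\le2m_i. \tag{9}$$
If $w_i\ge\varepsilon_0/\delta$, then (6) gives $D_i\le\delta$ for every sequence of reports. An alarm is then impossible under $\Pr_M$, since $M_s(\ast)=0$. So the first inequality in (8) alone gives
$$P_i(A_i)\le\frac1{10}\qquad\text{if }w_i\ge\varepsilon_0/\delta. \tag{10}$$

*Step 4: summation.* Let $j$ be a module with the largest $b_j$. For $i\ne j$ we have $b_i\le b_j\le R_i$, and so $R\le b_i+R_i\le2R_i$. By (1), $\pi_i\le2m_i$, and (9) applies.

For $j$ itself, either (10) applies or $w_j<\varepsilon_0/\delta$. In both cases $w_jP_j(A_j)\le w_j/10+\varepsilon_0/\delta$. With (7),
$$\sum_iw_iP_i(A_i)\le\frac3{10}+\frac{2\varepsilon_0}{\delta}=0.428 .$$
This contradicts (5). □

### 4.3 Comparison with the optimal strategy

**Theorem 3** *There is an absolute constant $C$ with the following property. For every model of Section 1.2 with $k$ independent modules of at most $d\ge2$ states, the polynomial WE method satisfies*
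$$ECR\le C\,(1+\log_2k)\,\log_2d\cdot ECR^\star .$$
*In particular, its ratio is $O(\log n)$ for $n$ faults under the single fault assumption, and for $n$ independent faults with one fault per question.*

*Proof.* Condition throughout on the device initially not working. Let $T$ be the cost of the WE method, and put $G(x)=p(T>x)$ and $G^\star(x)=p(T^\star>x)$.

Regard cost as time, so that step $s$ occupies an interval $[y_0,y_0+c_s)$. For $y<T$, let $\mathbf e_y$ be the evidence at the start of the step $s$ in progress at time $y$. Put $\xi(y)=\Delta(\mathbf e_y,s)/c_s\ge0$. For $y\ge T$ put $\xi(y)=0$.

Fix $x>0$. The integral of $\xi$ over $[x,2x]$ is at most the sum of $\Delta$ over the steps that end after time $x$. Whether a step ends after $x$ is determined by the evidence at its start. So this sum telescopes in expectation, and Lemma 3 gives
$$\int_x^{2x}E\,\xi(y)\,dy\le E\big[\Phi(\mathbf e_x)\,\mathbf 1[T>x]\big]\le\Lambda\,G(x). \tag{11}$$

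Now fix $y\in[x,2x]$ and $B>0$. The possible values of $\mathbf e_y$ are disjoint events whose union is $\{T>y\}$. Those with $p(T^\star>B\mid\mathbf e_y)>1/20$ have total probability at most $20\,G^\star(B)$. On the others, Lemma 7 shows that the chosen step has efficiency at least $\varepsilon_0/(2B)$. Lemma 5 then gives $\xi(y)\ge t\varepsilon_0/(16B)$. Hence
$$E\,\xi(y)\ge\frac{t\varepsilon_0}{16B}\,\big(G(2x)-20\,G^\star(B)\big). \tag{12}$$

Take $B=x/\kappa$, where $\kappa=64\Lambda/(t\varepsilon_0)$. Then (11) and (12) combine to
$$G(2x)\le\tfrac14G(x)+20\,G^\star(x/\kappa).$$
Integrating over $x>0$ yields $\frac12ECR\le\frac14ECR+20\kappa\,ECR^\star$. The ECR is finite, so $ECR\le80\kappa\,ECR^\star$. Finally, $\Lambda=2+\frac12\ln k$ and $1/t=\lceil\log_2d\rceil$. □

## 5 Conclusions

Troubleshooting with a guarantee does not need the single fault assumption. For independent modules, a one-step rule that generalizes the $p/c$ ratio is within a polylogarithmic factor of the optimal strategy. Actions may be shared among the modules and may fail, and questions about single modules may be arbitrarily noisy.

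For independent faults we obtain a sharp border, under the complexity assumptions of Theorems 1 and 2. With one fault per question the best ratio is $\Theta(\log n)$. With two faults per question no polylogarithmic ratio is possible.

The constant $C$ in our proof is very large, and we have not tested the method experimentally. We do not know whether the product $\log k\cdot\log d$ can be replaced by a sum. Our analysis also does not cover answers that change after an unobserved repair.

## References

[1] S. Chawla, E. Gergatsouli, J. McMahan, and C. Tzamos. Approximating Pandora's box with correlations. In *Proc. APPROX/RANDOM*, 2023. arXiv:2108.12976.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[3] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

[4] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Proc. NIPS*, 2010.

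[5] D. Heckerman, J. S. Breese, and K. Rommelse. Decision-theoretic troubleshooting. *Communications of the ACM*, 38(3):49–57, 1995.

[6] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. *ACM Transactions on Algorithms*, 13(1), 2016.

[7] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[8] J. Kalagnanam and M. Henrion. A comparison of decision analysis and expert rules for sequential diagnosis. In *Proc. UAI*, 1988.

[9] H. Kaplan, E. Kushilevitz, and Y. Mansour. Learning with attribute costs. In *Proc. STOC*, 2005.

[10] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30(3):432–450, 2001.

[11] V. Lín. Decision-theoretic troubleshooting: Hardness of approximation. *International Journal of Approximate Reasoning*, 55(4), 2014. arXiv:1304.6551.

[12] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 68(3), 2020. arXiv:1606.01530.

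[13] C. Skaanning, F. V. Jensen, and U. Kjærulff. Printer troubleshooting using Bayesian networks. In *Proc. IEA/AIE*, 2000.

[14] S. Srinivas. A polynomial algorithm for computing the optimal repair strategy in a system with independent component failures. In *Proc. UAI*, pages 515–522, 1995.

[15] M. Vomlelová and J. Vomlel. Troubleshooting: NP-hardness and solution methods. Aalborg University. Journal version in *Soft Computing*, 7(5), 2003.
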